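\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Auxiliary Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Inescapable Once per Period or at All Times: Sharp Dilation Factors for Ellipsoids in Linear Periodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter asks what is lost by requiring an ellipsoid of a linear periodic system with bounded disturbances to be inescapable at all times, and not only from one sampling instant to the next. If the disturbance acts in every sampling interval, then sampled inescapable ellipsoids, dilated by any factor above $\sqrt{\pi/2}$, are sections of a periodic inescapable ellipsoid. This threshold is independent of the order, period, number of samples and decay rate, and it is the best such constant. For second-order systems the sharp threshold is the root $c\approx1.1997$ of $c\tanh c=1$. The proof replaces Gaussian rounding by a random vector on which one quadratic form is constant. It also lowers the matrix-cube tightness bound for discrete-time invariant ellipsoids under box disturbances from $\pi/2$ to $\sqrt{\pi/2}$. For the ellipsoidal Riccati filter of order $n$, the sharp threshold is $\sqrt{\pi/2}$ against linear sampled estimators (uniformly in $n$) and, when $n+1$ is a Hadamard order, $\sqrt{(n+1)/2}$ against nonlinear ones. A state-feedback version holds under a joint bound on the next state and the output energy.
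\end{abstract}

\begin{IEEEkeywords}
Invariant ellipsoids, periodic systems, S-procedure, Grothendieck inequality, optimal filtering.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} only the magnitude of a disturbance is known, a natural guarantee is a set that the state cannot leave. Ellipsoids are a common choice because one matrix describes them. In rotating machinery and other periodic processes, the guarantee may be needed only at a few phases of the cycle.

Inescapable ellipsoids were introduced in \cite{Schweppe,Boyd} and developed into design methods in \cite{Abedor,Nazin,PF}. Dogadin and Peregudin \cite{DP} describe the periodic ones by a differential Lyapunov inequality with a scalar function $\alpha(t)$, and derive Riccati equations for controllers and observers. Recent work treats the global search for a constant parameter \cite{Dinh} and the choice of weights in related Minkowski-sum bounds \cite{KS}. These results optimize within a given family of ellipsoids.

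We ask how restrictive the periodic family is. Without disturbances, every ellipsoid that the monodromy matrix maps into itself is a section of a periodic invariant ellipsoid; this is part of periodic Lyapunov theory \cite{BC}. With bounded disturbances the statement fails. A tube that is ellipsoidal at every instant must absorb a small approximation error at every instant, and these errors are carried from one period to the next. How large can the total loss be?

Two classical results come closest. The first is the $\pi/2$ theorem of Grothendieck and Nesterov \cite{Pisier,Nesterov}. It gives the factor $\sqrt{\pi/2}$ for one interval starting at the origin. Applied to a whole transition, however, it also inflates the image of the previous ellipsoid, so the loss compounds. The second is the matrix cube theorem \cite{BN}, \cite[Appendix~B]{BEN}, which leaves the nominal part untouched. In the discrete-time version of our problem it gives the dilation factor $\pi/2$. Both are extended to more general norms in \cite{JKN}. Comparison with the reachable set is a different question: single directions can be bounded exactly \cite{KV}, while stationary invariant ellipsoids can be very conservative \cite{VD}.

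We show that the factor of the first result holds in the setting of the second. The key step is to construct an isotropic random vector that satisfies the Gaussian lower bound on first absolute moments and lies on the boundary of a prescribed ellipsoid.

\vspace{0.5\baselineskip}
\textbf{Contributions of this Letter} (for disturbances that act in every sampling interval):
\begin{itemize}
\item Interpolation of sampled inescapable ellipsoids by periodic ones, with sharp thresholds $\sqrt{\pi/2}$ over all orders and $1.1996\ldots$ in the plane.
\item The sharp tightness factor for the standard discrete-time invariance condition under box disturbances.
\item Design versions: state feedback under a joint state and energy bound, and observers, for which the threshold against nonlinear estimators is $(1+o(1))\sqrt{n/2}$ and is found exactly when $n+1$ is a Hadamard order.
\end{itemize}

\section{Analysis: Sampled Inescapable Ellipsoids}
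We study the system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+B(t)w(t),\qquad \|w(t)\|\le1,
\end{equation}
with $x(t)\in\R^n$, measurable $w$, and transition matrix $\Phi(t,s)$. All coefficient matrices in this letter are real, piecewise continuous and $T$-periodic. Signals that agree almost everywhere are identified. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $P\succeq0$ put
\[
\cE(P)=\{P^{1/2}v:\|v\|\le1\},
\]
so that dilation by $c$ replaces $P$ with $c^2P$.

A $T$-periodic $P(t)\succeq0$ defines a \emph{periodic inescapable ellipsoid} if $x(s)\in\cE(P(s))$ implies $x(t)\in\cE(P(t))$ for all $t\ge s$. This holds for periodic solutions of
\begin{equation}\label{lyap}
\dot P=AP+PA^\top+\alpha P+\alpha^{-1}BB^\top,\qquad\alpha(t)>0,
\end{equation}
and of the inequality with $\succeq$ in place of $=$ \cite[Theorem~1]{DP}. We call $\alpha$ \emph{admissible} if it is $T$-periodic, piecewise continuous and bounded away from zero, and $A+\frac\alpha2I$ is exponentially stable. Then \eqref{lyap} has a unique periodic solution $P_\alpha\succeq0$, and $P_\alpha\succ0$ if $(A,B)$ is controllable.

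Fix sampling instants $0=t_0<\dots<t_N=T$ and let $I_k=[t_k,t_{k+1}]$. The case $N=1$ is one sample per period.

\begin{definition}[Sampled inescapable ellipsoids]
Positive definite matrices $P_0,\dots,P_N$ with $P_N=P_0$ are \emph{sampled inescapable} if every solution of \eqref{sys} satisfies
\[
x(t_k)\in\cE(P_k)\ \Rightarrow\ x(t_{k+1})\in\cE(P_{k+1}),\quad 0\le k<N.
\]
\end{definition}

We use the following nondegeneracy assumption. For $N=1$ it follows from controllability.
\begin{enumerate}
\item[(A)] The disturbance input matrix is not almost everywhere zero on any $I_k$.
\end{enumerate}

The sections of a positive definite periodic inescapable ellipsoid are sampled inescapable. Our main result is the converse, up to a dilation. Let $c_\star=1.19967\ldots$ be the positive root of $c\tanh c=1$. For comparison, $\sqrt{\pi/2}=1.25331\ldots$

\begin{theorem}\label{main}
Assume (A), and let $P_0,\dots,P_N$ be sampled inescapable. Let $c>\sqrt{\pi/2}$; if $n=2$, it suffices that $c>c_\star$. Then there is an admissible $\alpha$ such that:

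(I) $P_\alpha(t_k)\prec c^2P_k$ for all $k$.

(II) The inequality form of \eqref{lyap} has a continuous periodic solution $P\succ0$ with $P(t_k)=c^2P_k$ for all $k$.
\end{theorem}

Neither constant can be improved, even by tubes with no regularity in time.

\begin{theorem}\label{sharp}
(I) For every $0<c<\sqrt{\pi/2}$ there is a controllable single-input system \eqref{sys} with $N=1$ for which $P_0=I$ is sampled inescapable, but no periodic inescapable ellipsoid has $P(0)\preceq c^2I$.

(II) For every $0<c<c_\star$ there is such a system with $n=2$.
\end{theorem}

All proofs are in the Appendix. By Theorem~\ref{main}, minimizing the sampled size
\[
\frac1N\sum_{k=0}^{N-1}\tr\big(C(t_k)P_\alpha(t_k)C(t_k)^\top\big)
\]
over $\alpha$ gives an infimum at most $\pi/2$ times the infimum over all sampled inescapable ellipsoids, for any output matrix $C$. No bound is claimed between the sampling instants.

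The function $\alpha$ is built as follows. A \emph{weight} on $I_k$ is a number $\rho>0$ together with a continuous function $p>0$ such that $\rho+\int_{I_k}p=1$. It defines
\begin{equation}\label{alpha}
r(t)=\rho+\int_{t_k}^tp(s)\,ds,\qquad \alpha(t)=\frac{p(t)}{r(t)}.
\end{equation}
The substitution $P=rY$ turns \eqref{lyap} into $\dot Y=AY+YA^\top+BB^\top/p$. With $F=\Phi(t_{k+1},t_k)$ and $G(t)=\Phi(t_{k+1},t)B(t)$, this gives
\begin{equation}\label{step}
P(t_{k+1})=\frac{FP(t_k)F^\top}{\rho}+\int_{I_k}\frac{GG^\top}{p}\,dt.
\end{equation}

The same argument applies to the usual S-procedure condition for time-invariant discrete-time systems.

\begin{corollary}\label{disc}
Let $\cE(P)$, $P\succ0$, be invariant for $x^+=Fx+\sum_{i=1}^JG_iw_i$ with $\|w_i\|\le1$, where some $G_i\ne0$. For every $c>\sqrt{\pi/2}$ there are positive $\rho,p_1,\dots,p_J$ with sum one such that $\tilde P=c^2P$ satisfies
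\begin{equation}\label{lmi}
\tilde P\succ\frac{F\tilde PF^\top}{\rho}+\sum_{i=1}^J\frac{G_iG_i^\top}{p_i}.
\end{equation}
No smaller constant works for all orders, even with scalar $w_i$.
\end{corollary}

For $P=I$, invariance means that $F+\sum_iG_i\Delta_i$ is a contraction for all contractions $\Delta_i$. Condition \eqref{lmi} is the strict matrix-cube relaxation of this property, for which \cite{BEN} gives the factor $\pi/2$. Moreover, for $F=I/2$ and scalar $w_i$, the smallest invariant ball has radius twice the $\ell_\infty\to\ell_2$ norm of $[G_1\,\cdots\,G_J]$. Approximating this norm within any constant factor below $\sqrt{\pi/2}$ is NP-hard \cite[Theorem~1.3]{BRS}. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test of a given ellipsoid has a better constant guarantee than \eqref{lmi}.

\section{Design: Riccati Equations Against Sampled Strategies}

\subsection{State-Feedback Controller}
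Let the plant be
\begin{equation}\label{plant}
\dot x=Ax+Bu+B_ww,\qquad z=Cx+Du,
\end{equation}
with $\|w(t)\|\le1$ and $D^\top[\,C\ \ D\,]=[\,0\ \ I\,]$. A \emph{causal strategy} on $I_k$ is any map $(x(t_k),w)\mapsto u\in L^2(I_k)$ for which $u$ on $[t_k,t]$ depends only on $x(t_k)$ and on $w$ on $[t_k,t]$. It may be nonlinear and discontinuous.

To put a price on the control, we place the next state and the output signal in one ellipsoid. A strategy has \emph{level} $\gamma>0$ if
\begin{equation}\label{level}
x(t_{k+1})^\top P_{k+1}^{-1}x(t_{k+1})+\frac1{\gamma^2}\int_{I_k}\|z\|^2dt\le1
\end{equation}
for all $x(t_k)\in\cE(P_k)$ and all disturbances. Pointwise limits on $u$ are not covered.

\begin{theorem}\label{sf}
Let $B_w$ satisfy (A), and let $P_0,\dots,P_N=P_0$ be positive definite. Suppose each $I_k$ admits a causal strategy of level $\gamma$. For every $c>\sqrt{\pi/2}$ there is a weight on each $I_k$ such that
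\begin{equation}\label{game}
\begin{aligned}
-\dot Q={}&QA+A^\top Q+C^\top C-QBB^\top Q\\
&+\frac{QB_wB_w^\top Q}{c^2\gamma^2p},\qquad Q(t_{k+1})=\gamma^2P_{k+1}^{-1},
\end{aligned}
\end{equation}
has a solution $Q\succ0$ on $I_k$. For the closed loop with $u=-B^\top Qx$, the function \eqref{alpha} is admissible and $P_\alpha(t_k)\prec c^2P_k$. This feedback satisfies \eqref{level} with the matrices $c^2P_k$ and level $c\gamma$.
\end{theorem}

Equation \eqref{game} is the game Riccati equation \cite{BB} with a time-varying multiplier; see \cite{MR} for multipliers of stagewise bounds in discrete time. It differs from the $\mathcal H_2$-type equation of \cite{DP}. The essential feature of Theorem~\ref{sf} is that the initial and final ellipsoids are dilated equally, so the guarantee repeats indefinitely. Theorem~\ref{sharp}, with $B=0$, $C=0$ and $D=1$ in \eqref{plant}, shows that its constant cannot be lowered.

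\subsection{Observer (Filter)}
Add to \eqref{sys} the measurement
\[
y=Cx+Dw,\qquad D[\,B^\top\ \ D^\top]=[\,0\ \ I\,].
\]
The observer of \cite[Theorem~5]{DP}, which belongs to the line of ellipsoidal filters begun in \cite{Schweppe,BR}, is
\begin{gather}
\dot{\hat x}=A\hat x+L(C\hat x-y),\qquad L=-\alpha PC^\top,\label{obs}\\
\dot P=AP+PA^\top+\alpha P+\frac{BB^\top}{\alpha}-\alpha PC^\top CP.\label{ric}
\end{gather}

We compare it with \emph{sampled estimators} $\hat x_{k+1}=\mathcal O_k(\hat x_k,y|_{I_k})$, where the $\mathcal O_k$ are arbitrary maps. Such an estimator is \emph{linear} if $\mathcal O_k(0,y)=\int_{I_k}\Lambda y\,dt$ for a bounded measurable kernel $\Lambda$. It \emph{achieves} the positive definite matrices $P_0,\dots,P_N=P_0$ if, for all states, estimates and disturbances,
\[
x(t_k)-\hat x_k\in\cE(P_k)\ \Rightarrow\ x(t_{k+1})-\hat x_{k+1}\in\cE(P_{k+1}).
\]
Let $h_n$ be the least order greater than $n$ of a Hadamard matrix, that is, a square $\pm1$ matrix with orthogonal rows.

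\begin{theorem}\label{filter}
(I) Assume (A), let $(A,B)$ be controllable, and let a sampled estimator achieve $P_0,\dots,P_N$. Suppose that either $c>\sqrt{h_n/2}$, or the estimator is linear and $c>\sqrt{\pi/2}$. Then, for some $\alpha$, equation \eqref{ric} has a periodic solution $P\succ0$ with $P(t_k)\prec c^2P_k$. This $\alpha$ is admissible for the error system of \eqref{obs}, and $P$ is its matrix $P_\alpha$.

(II) For every $n$, statement (I) is false if $\sqrt{h_n/2}$ is replaced by a number below $\sqrt{(n+1)/2}$. For linear estimators, no constant below $\sqrt{\pi/2}$ works for all $n$.
\end{theorem}

The threshold against nonlinear estimators is therefore exactly $\sqrt{(n+1)/2}$ when $h_n=n+1$, for example for $n=1,3,7,11,15$. Hadamard matrices of order $q+1$ exist for all primes $q\equiv3\pmod4$ \cite{Paley}. By the prime number theorem for arithmetic progressions, $h_n/n\to1$, so in general the threshold is $(1+o(1))\sqrt{n/2}$.

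\section{Numerical Example}
A lightly damped planar system under a rotating load is given by
\[
A=-\beta I,\qquad B(t)=[\,\cos t\ \ \sin t\,]^\top,\qquad T=2\pi,
\]
with $\beta=0.01$ and $N=1$. A disc is sampled inescapable exactly when its radius is at least
\[
R=\max_\phi\int_0^\infty e^{-\beta s}|\cos(s+\phi)|\,ds.
\]
The function $|\cos s|-2/\pi$ has a periodic antiderivative bounded by $0.211$. Integration by parts gives $R\le2/(\pi\beta)+0.422<64.1$. The disc of radius $64.1$ has trace below $8218$.

For every $\alpha$, equation \eqref{lyap} gives $\frac d{dt}\sqrt{\tr P}\ge1-\beta\sqrt{\tr P}$, so $\tr P_\alpha(t)\ge\beta^{-2}=10000$. Equality holds for $\alpha\equiv\beta$. The eigenvalues of $P_\alpha$ are then $\frac1{2\beta^2}\big(1\pm\beta/\sqrt{\beta^2+4}\big)$, and the semiaxes are about $70.9$ and $70.5$.

Inescapability at all times thus costs more than $21\%$ in trace. Still, the periodic ellipsoid fits in the disc dilated by $1.11<c_\star$, although the Floquet multiplier $e^{-2\pi\beta}\approx0.94$ is close to one.

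\section{Conclusion}
At the sampling instants, periodic inescapable ellipsoids lose only a universal factor against ellipsoids that are inescapable at those instants alone. We determined this factor and obtained state-feedback and observer versions. The exact analysis constant for a fixed $n\ge3$, the exact observer constant when $h_n>n+1$, and a comparison with nonlinear output feedback remain open.

\appendix
Throughout, $g$ is a standard Gaussian variable independent of all other variables. The first lemma uses noise orthogonal to the current position. This is a known way to make the norm of a diffusion deterministic; see, e.g., \cite{LR}.

\begin{lemma}\label{round}
For every $d\times d$ matrix $H\succeq0$ there is a random vector $\eta\in\R^d$ such that
\begin{equation}\label{iso}
\E\,\eta\eta^\top=I,\qquad \eta^\top H\eta=\tr H\ \ \text{a.s.},
\end{equation}
and, for all $b\in\R^d$ and $\sigma\ge0$,
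\begin{equation}\label{khin}
\E|b^\top\eta+\sigma g|\ge\sqrt{2/\pi}\,\sqrt{\|b\|^2+\sigma^2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{round}]
First let $H$ have eigenvalues $\lambda_1>\dots>\lambda_d>0$ and unit eigenvectors $e_i$, and put $\lambda_{d+1}=0$. For $0\le s\le\lambda_1$, let $\Pi(s)$ be the orthogonal projector onto the span of those $e_i$ with $\lambda_i\ge\lambda_1-s$. Its range increases with $s$, and $\int_0^{\lambda_1}\Pi\,ds=H$.

Set $m(s)=\sqrt s\,e_1$ for $s\le\lambda_1-\lambda_2$, and continue by
\begin{equation}\label{sde}
dm=\frac{m}{2\|m\|^2}\,ds+\Big(\Pi-\frac{mm^\top}{\|m\|^2}\Big)d\mathsf W,
\end{equation}
where $\mathsf W$ is a standard Brownian motion. The initial piece also satisfies \eqref{sde} for $s>0$. On each later interval where $\Pi$ is constant, \eqref{sde} is an equation with smooth coefficients on $\operatorname{range}\Pi\setminus\{0\}$, and its diffusion matrix is an orthogonal projector that annihilates $m$. It\^o's formula gives
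\begin{gather*}
d\|m\|^2=\tr\Pi\,ds,\\
d(mm^\top)=\Pi\,ds+d(\text{martingale}).
\end{gather*}
By the first identity, the solution neither reaches zero nor explodes. Hence $\xi=m(\lambda_1)$ satisfies $\|\xi\|^2=\tr H$ and $\E\xi\xi^\top=H$, and $\eta=H^{-1/2}\xi$ satisfies \eqref{iso}.

Let $\sigma>0$ and $U(y,v)=\E|y+\sqrt v\,g|$ for $v>0$. Then $U_v=\frac12U_{yy}$, $|U_y|\le1$ and $U_y(0,v)=0$. Also, $U_{yy}$ is twice a centered Gaussian density, so it decreases in $|y|$. Therefore
\begin{equation}\label{drift}
y\,(U_y-yU_{yy})\ge0.
\end{equation}
Put $y(s)=b^\top m(s)$ and $v(s)=\sigma^2+\int_s^{\lambda_1}b^\top\Pi b$. The drift of $U(y(s),v(s))$ is
\begin{multline*}
\frac{yU_y}{2\|m\|^2}+\frac{U_{yy}}2\Big(b^\top\Pi b-\frac{y^2}{\|m\|^2}\Big)-U_v\,b^\top\Pi b\\
=\frac{y\,(U_y-yU_{yy})}{2\|m\|^2},
\end{multline*}
which is nonnegative by \eqref{drift}. The stochastic integral has a bounded integrand. Thus
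\begin{align*}
\E|b^\top\xi+\sigma g|&=\E\,U(y(\lambda_1),\sigma^2)\ge U(0,v(0))\\
&=\sqrt{2/\pi}\,\sqrt{\sigma^2+b^\top Hb}.
\end{align*}
Replacing $b$ by $H^{-1/2}b$ gives \eqref{khin}. The case $\sigma=0$ follows by continuity.

A general $H\succ0$ is a limit of matrices with distinct eigenvalues. The corresponding vectors $\eta$ are uniformly bounded, and any weak limit of their laws has the required properties. For singular $H$, use this construction on the range of $H$ and independent standard Gaussian coordinates on its kernel. These coordinates are absorbed into $\sigma g$ in \eqref{khin}.
\end{proof}

\begin{lemma}\label{plane}
For every $2\times2$ matrix $H\succeq0$ there is a random $\eta$ that satisfies \eqref{iso} and $\E|b^\top\eta|\ge\|b\|/c_\star$ for all $b$.
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{plane}]
The function
\[
u(s)=\max\big\{|s|,\ \sqrt{1+s^2}\,\tanh c_\star\big\}
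\]
is even and convex, and equals $|s|$ exactly for $|s|\ge\sinh c_\star$. So $u''/2$ is the law of a bounded symmetric variable $\zeta$, and $u(s)=\E|s+\zeta|=\E\max\{|s|,|\zeta|\}$. Consequently,
\begin{align*}
\E\zeta^2&=\int_\R(u(s)-|s|)\,ds\\
&=(\sinh c_\star\cosh c_\star+c_\star)\tanh c_\star-\sinh^2c_\star=1.
\end{align*}
Since $\tanh c_\star=1/c_\star$, the vectors $(1,\zeta)$ and $(\zeta,1)$, and every mixture $\xi$ of their laws, satisfy $\E\xi\xi^\top=I$ and $\E|b^\top\xi|\ge\|b\|/c_\star$.

We may take $H$ diagonal. If it is singular, one of the two vectors already works. Otherwise scale so that $\tr H=1$, and let $q=\xi^\top H\xi>0$. By the symmetry of $\zeta$, the matrix $M=\E[\xi\xi^\top/\sqrt q]$ is diagonal. For $\xi=(1,\zeta)$ we have $q-1=H_{22}(\zeta^2-1)$, and hence
\[
M_{11}-M_{22}=\E\big[(1-\zeta^2)(q^{-1/2}-1)\big]\ge0.
\]
For $(\zeta,1)$ the inequality is reversed. Some mixture therefore has $M=\omega I$, where $\omega=\tr(HM)=\E\sqrt q\le1$. Take $\eta=\xi/\sqrt q$ under the probability measure with density $\sqrt q/\omega$. Then \eqref{iso} holds, and the mean of $|b^\top\eta|$ is $\omega^{-1}\E|b^\top\xi|\ge\|b\|/c_\star$.
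\end{proof}

If a random vector satisfies $\E|b^\top\eta|\ge\kappa\|b\|$ for all $b$, then
\begin{equation}\label{mat}
\E\|M\eta\|\ge\kappa\|M\|_F\quad\text{for every matrix }M.
\end{equation}
This is Jensen's inequality for the vector of absolute values of the entries of $M\eta$.

Next, for $a\ge0$ and bounded measurable $f\ge0$ on a compact interval,
\begin{equation}\label{cs}
\inf_{(\rho,p)}\Big(\frac a\rho+\int\frac fp\Big)=\Big(\sqrt a+\int\sqrt f\Big)^2,
\end{equation}
where the infimum is over weights. Cauchy--Schwarz gives ``$\ge$''. For ``$\le$'', take $(\rho,p)$ proportional to $\sqrt a+\varepsilon$ and to continuous functions, bounded below by $\varepsilon$, that approximate $\sqrt f+\varepsilon$ in $L^1$.

The next lemma follows the standard minimax route to factorization theorems \cite{Pisier}.

\begin{lemma}\label{weights}
Let $\kappa>0$, and let $\cF$ be a convex set of pairs $(a,f)$ as above, with the functions $f$ uniformly bounded and not all zero. Suppose $\sqrt a+\kappa\int\sqrt f\le1$ on $\cF$. For every $c>1/\kappa$, some weight satisfies
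\[
\sup_{(a,f)\in\cF}\Big(\frac a\rho+\frac1{c^2}\int\frac fp\Big)<1.
\]
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{weights}]
The hypotheses pass to the closure of $\cF$ in $\R\times L^2$, so we may assume that $\cF$ is weakly compact. The displayed expression is linear and weakly continuous in $(a,f)$, and convex and continuous in $(\rho,p)$. By Sion's minimax theorem \cite{Sion} and \eqref{cs}, the infimum of the supremum is
\[
\max_{(a,f)\in\cF}\Big(\sqrt a+c^{-1}\!\int\sqrt f\Big)^2,
\]
and the maximum is attained. Since $c^{-1}<\kappa$, it is below one unless $(1,0)\in\cF$. In that case, mixing $(1,0)$ with a pair having $f\ne0$ would give $\sqrt{1-s}+\kappa\sqrt s\int\sqrt f\le1$ for all $s\in(0,1)$. This is false for small $s$.
\end{proof}

\begin{lemma}\label{one}
Let $P_-,P_+\succ0$ and $F$ be $n\times n$ matrices. Let $G$ be bounded, measurable and nonzero on a compact interval. Suppose $Fx+\int Gw\in\cE(P_+)$ whenever $x\in\cE(P_-)$ and $\|w(t)\|\le1$. For $c$ as in Theorem~\ref{main}, some weight satisfies
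\begin{equation}\label{strict}
\frac{FP_-F^\top}{\rho}+\frac1{c^2}\int\frac{GG^\top}{p}\prec P_+.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{one}]
In terms of support functions, the hypothesis says that for all $\psi\in\R^n$,
\begin{equation}\label{supp}
\|P_-^{1/2}F^\top\psi\|+\int\|G^\top\psi\|\le\|P_+^{1/2}\psi\|.
\end{equation}
For $X\succeq0$ with $\tr(XP_+)=1$, put
\[
H=X^{1/2}FP_-F^\top X^{1/2},\quad a=\tr H,\quad f=\tr(G^\top XG).
\]
Take $\eta$ from Lemma~\ref{round} with $\kappa=\sqrt{2/\pi}$, or from Lemma~\ref{plane} with $\kappa=1/c_\star$ if $n=2$. Substitute $\psi=X^{1/2}\eta$ into \eqref{supp} and take expectations. The first term equals $\sqrt a$ exactly. The second is at least $\kappa\int\sqrt f$ by \eqref{mat}, and the right side is at most one.

The pairs $(a,f)$ depend linearly on $X$, so Lemma~\ref{weights} applies. It gives a weight for which the left side $\Sigma$ of \eqref{strict} has $\tr(X\Sigma)<1$ for all such $X$. This is \eqref{strict}.
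\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma~\ref{one} on each $I_k$, and define $\alpha$ by \eqref{alpha}. By \eqref{step}, the solution of \eqref{lyap} starting from $c^2P_k$ at $t_k$ ends at $c^2P_{k+1}-\Delta_k$ with $\Delta_k\succ0$.

Let $\Phi_\alpha$ be the transition matrix of $A+\frac\alpha2I$. The period map of \eqref{lyap} is $P\mapsto\Phi_\alpha(T,0)P\Phi_\alpha(T,0)^\top+W$ with $W\succeq0$. The flow is monotone, so this map sends $c^2P_0$ strictly below itself. Hence $\Phi_\alpha(T,0)$ is Schur stable, and the iterates of $c^2P_0$ decrease to $P_\alpha(0)$. Propagating through the intervals proves (I).

For (II), add to the solution on $I_k$ the term
\[
\frac{t-t_k}{t_{k+1}-t_k}\,\Phi_\alpha(t,t_{k+1})\Delta_k\Phi_\alpha(t,t_{k+1})^\top .
\]
The sum has the required end values and satisfies the differential inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
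Let $F$ be diagonal with diagonal entries in $(0,1)$. Let $G$ be a piecewise continuous column on $[0,T)$ with $\int GG^\top\succ0$. These are the matrices in \eqref{step} for the controllable system with $A=T^{-1}\log F$ and $B(t)=e^{-A(T-t)}G(t)$, extended periodically.

We claim that if a periodic inescapable ellipsoid has $P(0)\preceq c^2I$, then for all diagonal $X\succeq0$,
\begin{equation}\label{low}
\int_0^T\|X^{1/2}G\|\le c\Big(\sqrt{\tr X}-\sqrt{\tr(FXF)}\Big).
\end{equation}
The tube contains all states reachable from zero, so $S(t)=\Phi(T,t)P(t)\Phi(T,t)^\top\succ0$. For $s<t$ put $b=\int_s^tG$. The input $w\equiv1$ shows that $\cE(S(s))+b\subseteq\cE(S(t))$. If $b\ne0$, the S-lemma for one constraint \cite{Boyd} gives $\lambda\in(0,1)$ with
\[
S(t)\succeq S(s)/\lambda+bb^\top/(1-\lambda).
\]
Thus, for all $X\succeq0$, and trivially also when $b=0$,
\[
\sqrt{\tr XS(t)}\ge\sqrt{\tr XS(s)}+\|X^{1/2}b\|.
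\]
Summing over finer and finer partitions yields
\[
\sqrt{\tr XP(0)}\ge\sqrt{\tr XFP(0)F}+\int_0^T\|X^{1/2}G\|.
\]
By Lemma~\ref{weights} with $\kappa=1$, for each $c'>1$ some weight satisfies \eqref{strict} with $P_\pm=P(0)$ and with $c'$ in place of $c$. Its diagonal entries show that $F^2\prec\rho I$. So $X-FXF/\rho\succeq0$ for diagonal $X\succeq0$, and
\begin{align*}
\frac1{c'^2}\int_0^T\frac{G^\top XG}p&\le\tr\big(P(0)(X-FXF/\rho)\big)\\
&\le c^2\tr(X-FXF/\rho).
\end{align*}
Now \eqref{cs} and $c'\to1$ give \eqref{low}.

(I) Partition the unit sphere of $\R^n$ into small cells. Let $\theta(t)$, $t\in[0,1)$, stay at one point of each cell for a time equal to its normalized area. As the cells shrink,
\[
\mu:=\max_{\|\psi\|=1}\int_0^1|\theta^\top\psi|\ \longrightarrow\ \mu_n,
\]
the mean absolute value of a coordinate on the sphere. Also $\sqrt n\,\mu_n\to\sqrt{2/\pi}$ as $n\to\infty$. Take $T=1$, $F=I/2$ and $G=\theta/(2\mu)$. Then \eqref{supp} holds with $P_\pm=I$, so the unit ball is sampled inescapable. With $X=I$, \eqref{low} gives $c\ge1/(\mu\sqrt n)$, which can be made arbitrarily close to $\sqrt{\pi/2}$.

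(II) Let $0<\delta<\pi/2$, $T=2\delta$, and
\[
G_0(t)=\tfrac12[\,\sin(t-\delta)\ \ \cos(t-\delta)\,]^\top.
\]
For $\psi=(\cos\phi,\sin\phi)$, the integral $\int|G_0^\top\psi|$ equals $1-\cos\delta\cos\phi$ if $0\le\phi\le\delta$, and $\sin\delta\sin\phi$ if $\delta\le\phi\le\pi/2$. By symmetry, it is at most $1-|\psi_1|\cos\delta$ for every unit $\psi$. Hence \eqref{supp} holds with $P_\pm=I$ for
\[
F=\frac{\diag(\cos\delta,\varepsilon)}{1+\varepsilon},\qquad G=\frac{G_0}{1+\varepsilon},\qquad\varepsilon>0.
\]
Take $X=\diag(1,\sigma^2)$. As $\varepsilon\to0$, the lower bound on $c$ from \eqref{low} tends to
\[
\frac{\int_0^\delta\sqrt{\sin^2s+\sigma^2\cos^2s}\,ds}{\sqrt{1+\sigma^2}-\cos\delta}.
\]
With $\delta=\sigma\sinh c_\star$ and $\sigma\to0$, this tends to
\[
\frac{2\int_0^{\sinh c_\star}\!\sqrt{1+s^2}\,ds}{\cosh^2c_\star}
=\tanh c_\star+c_\star(1-\tanh^2c_\star),
\]
which equals $c_\star$.
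\end{proof}

\begin{proof}[Proof of Corollary \ref{disc}]
Pad the $G_i$ with zero columns to a common width, and apply Lemma~\ref{one} with $G=G_i$ on $[i-1,i)$. Put $p_i=\int_{i-1}^ip$ and use $\int_{i-1}^ip^{-1}\ge1/p_i$.

For sharpness, take $P=I$ and $F=I/2$, and let the $G_i$ be the integrals of $\theta/(2\mu)$ over its constant pieces. The trace of \eqref{lmi} and Cauchy--Schwarz give $c\sqrt n\ge c\sqrt n/2+1/(2\mu)$. Again $c\ge1/(\mu\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sf}]
\emph{Step 1: adjoint trajectories.} Fix $k$. A \emph{test} with starting time $\tau\in[t_k,t_{k+1})$ is a pair $(\psi,v)$, with $v\in L^2$, that vanishes before $\tau$ and on $[\tau,t_{k+1}]$ satisfies
\[
-\dot\psi=A^\top\psi+C^\top v,\qquad B^\top\psi+D^\top v=0.
\]
For every trajectory of \eqref{plant}, whatever the control,
\begin{equation}\label{pair}
(\psi^\top x)(t_{k+1})+\int v^\top z=(\psi^\top x)(\tau)+\int\psi^\top B_ww.
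\end{equation}
Associate with a test the quantities
\begin{gather*}
a=\|P_k^{1/2}\psi(t_k)\|^2,\qquad f=\|B_w^\top\psi\|^2,\\
e=\|P_{k+1}^{1/2}\psi(t_{k+1})\|^2+\gamma^2\int\|v\|^2.
\end{gather*}
Let $\cF$ be the convex hull of the pairs $(a,f)$ of tests with $e=1$. The adjoint equation bounds these $f$ uniformly. Some $f$ is nonzero by (A), because every solution of $-\dot\psi=A^\top\psi$ gives a test with $v=-DB^\top\psi$.

\emph{Step 2: a random disturbance.} An element of $\cF$ has the form $(\sum a_j,\sum f_j)$ for finitely many tests $(\psi_j,v_j)$ with starting times $\tau_j$ and $\sum e_j=1$. For the indices with $\tau_j=t_k$, draw $(\eta_j)$ from Lemma~\ref{round}, with $H$ the Gram matrix of the vectors $P_k^{1/2}\psi_j(t_k)$. Let the other $\eta_j$ be independent standard Gaussians. Put $\Psi=\sum\eta_j\psi_j$ and $V=\sum\eta_jv_j$, and choose
\[
x(t_k)=\frac{P_k\Psi(t_k)}{\|P_k^{1/2}\Psi(t_k)\|},\qquad w=\frac{B_w^\top\Psi}{\|B_w^\top\Psi\|},
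\]
with $0/0=0$. Let $u$ be given by the strategy.

Multiply \eqref{pair} for test $j$ by $\eta_j$, sum, and take expectations. If $\tau_j>t_k$, causality makes $x(\tau_j)$ independent of the centered variable $\eta_j$, so the term at $\tau_j$ has mean zero. By \eqref{level} and Cauchy--Schwarz,
\begin{equation}\label{avg}
\E\|P_k^{1/2}\Psi(t_k)\|+\int\E\|B_w^\top\Psi\|\le\sqrt{\E\,e(\Psi,V)}.
\end{equation}
No measurability of the strategy is needed here. One may first replace the initial block of $\eta$ and each Gaussian by its conditional expectation on a finite partition of its own range, and then pass to the $L^2$ limit in \eqref{avg}.

By \eqref{iso}, \eqref{khin} and \eqref{mat}, inequality \eqref{avg} gives
\[
\sqrt{\textstyle\sum a_j}+\sqrt{2/\pi}\int\sqrt{\textstyle\sum f_j}\le1.
\]
Lemma~\ref{weights} now provides a weight such that every nonzero test satisfies
\begin{equation}\label{test}
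\frac a\rho+\int\psi^\top R\psi<e,\qquad R=\frac{B_wB_w^\top}{c^2p}.
\end{equation}

\emph{Step 3: the Riccati equation.} For $Y=\gamma^2Q^{-1}$, equation \eqref{game} reads
\begin{equation}\label{Y}
\dot Y=AY+YA^\top+\gamma^{-2}YC^\top CY-\gamma^2BB^\top+R,
\end{equation}
with $Y(t_{k+1})=P_{k+1}$. Suppose $Y\succ0$ on $(\tau,t_{k+1}]$. Dropping the two positive semidefinite terms gives a linear equation whose solution bounds $Y$ from above in backward time. Hence $Y$ extends to $\tau$.

For any $\psi(\tau)\ne0$, define a test by
\begin{align*}
-\dot\psi&=(A^\top+\gamma^{-2}C^\top CY)\psi,\\
v&=\gamma^{-2}CY\psi-DB^\top\psi.
\end{align*}
Then $\frac d{dt}\psi^\top Y\psi=\psi^\top R\psi-\gamma^2\|v\|^2$. By \eqref{test},
\[
(\psi^\top Y\psi)(\tau)=e-\int\psi^\top R\psi>a/\rho\ge0.
\]
Thus $Y\succ0$ exists on all of $I_k$, and $Y(t_k)\succ P_k/\rho$.

\emph{Step 4: the closed loop.} Put $K=-B^\top Q$, $A_K=A+BK$ and $C_K=C+DK$. Equation \eqref{Y} becomes
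\[
\dot Y=A_KY+YA_K^\top+\gamma^{-2}YC_K^\top C_KY+R.
\]
So $c^2rY$ satisfies the closed-loop inequality form of \eqref{lyap}. It starts strictly above $c^2P_k$ and ends at $c^2P_{k+1}$. The solution of the equation starting from $c^2P_k$ therefore ends strictly below $c^2P_{k+1}$. Admissibility and $P_\alpha(t_k)\prec c^2P_k$ follow as in Theorem~\ref{main}.

Finally, completing the square gives
\[
\tfrac d{dt}\,x^\top Y^{-1}x+\gamma^{-2}\|z\|^2\le c^2p.
\]
For $x(t_k)\in\cE(c^2P_k)$, integration bounds the left side of \eqref{level} by $c^2\rho+c^2(1-\rho)=c^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{filter}]
(I) Fix $k$ and take $\hat x_k=0$. The linear estimator with kernel $\Lambda$ has error $F_\Lambda x(t_k)+\int G_\Lambda w$, where $(F_\Lambda,G_\Lambda)$ is affine in $\Lambda$. We first find a kernel and a weight with
\begin{equation}\label{Sig}
\Sigma:=\frac{F_\Lambda P_kF_\Lambda^\top}{\rho}+\frac1{c^2}\int\frac{G_\Lambda G_\Lambda^\top}{p}\prec P_{k+1}.
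\end{equation}
For a linear estimator and $c>\sqrt{\pi/2}$, this is Lemma~\ref{one}. Indeed, $G_\Lambda\ne0$ by (A), since $G_\Lambda D^\top=-\Lambda$. Steps 1 and 2 treat an arbitrary estimator, with $c>\sqrt{h/2}$ and $h=h_n$.

\emph{Step 1: duality.} The function $\tr(X\Sigma)$ is jointly convex in $(\Lambda,\rho,p)$. By Sion's theorem and \eqref{cs}, it suffices to show that
\[
d:=\inf_\Lambda\Big(\|X^{1/2}F_\Lambda P_k^{1/2}\|_F+\frac1c\int\|X^{1/2}G_\Lambda\|_F\Big)<1
\]
for each $X\succeq0$ with $\tr(XP_{k+1})=1$.

This is the distance from zero to an affine subspace of $\R^{n\times n}\oplus L^1$. The Hahn--Banach theorem gives matrices $U$ and $W(t)$ with $n$ columns, $\|U\|_F\le1$ and $\|W(t)\|_F\le1/c$, such that for all $\Lambda$,
\[
d=\tr X^{1/2}\Big(F_\Lambda P_k^{1/2}U+\int G_\Lambda W\Big).
\]
Run the plant columnwise from $P_k^{1/2}U$ with input $W$. Denote the final state by $Z$ and the output by $\mathsf Y$. Then $d=\tr X^{1/2}(Z-\int\Lambda\mathsf Y)$ for all $\Lambda$, so $\mathsf YX^{1/2}=0$. Multiply $U$ and $W$ on the right by the orthogonal projector onto the range of $X$. This preserves the norm bounds and $\tr X^{1/2}Z$, and yields
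\[
\mathsf Y=0,\qquad d=\tr X^{1/2}Z\le\|P_{k+1}^{-1/2}Z\|_F.
\]

\emph{Step 2: indistinguishable trajectories.} We use a Hadamard configuration, as is customary for Jung-type constants \cite{Dol}. Normalize a Hadamard matrix of order $h$ so that its first column consists of ones, and keep $n$ other columns. Read the rows as coordinates of vectors $v_1,\dots,v_h\in\R^n$ in an orthonormal eigenbasis of $U^\top U$. Then
\begin{gather*}
\textstyle\sum_iv_i=0,\qquad \frac1h\sum_iv_iv_i^\top=I,\\
\|v_i-v_j\|^2\le2h,\qquad\|Uv_i\|=\|U\|_F\le1.
\end{gather*}

Let $o(t)$ be the center of the smallest ball containing the points $W(t)v_i$. It depends continuously on $W(t)$, so it is measurable. The center is a convex combination of points on the boundary of the ball. The squared radius is therefore the total variance of the points $W(t)v_i$ under some probability vector. For a row $W_l$ of $W(t)$, the numbers $W_lv_i$ lie in an interval of length $\sqrt{2h}\|W_l\|$, so their variance is at most $h\|W_l\|^2/2$. Summing over the rows gives
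\[
\|W(t)v_i-o(t)\|\le\sqrt{h/2}\,\big/c<1.
\]

Next, start from $x(t_k)=0$ and apply
\[
w^0=B^\top\Phi(t_{k+1},t)^\top\psi-D^\top Cx
\]
with a constant $\psi$. The output is zero, and by (A) the final state $x^0$ is nonzero for a suitable $\psi$. Scale $\psi$ so that all $2h$ disturbances $Wv_i-o\pm w^0$ have norm at most one.

Start the corresponding trajectories from $P_k^{1/2}Uv_i\in\cE(P_k)$. They all have the same output, and hence receive the same estimate. Their final errors are $Zv_i\pm x^0+\bar x$ with a common vector $\bar x$, and all lie in $\cE(P_{k+1})$. Averaging the $2h$ quadratic inequalities gives
\[
\|P_{k+1}^{-1/2}Z\|_F^2+\|P_{k+1}^{-1/2}x^0\|^2\le1.
\]
Thus $d<1$, and \eqref{Sig} follows.

\emph{Step 3: the filter.} Suppose that $x(t_k)$ is centered with covariance $c^2P_k/\rho$, and that $w$ is independent white noise of intensity $I/p$. Then $c^2\Sigma$ is the error covariance of the kernel $\Lambda$. The Kalman--Bucy covariance solves
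\[
\dot Y=AY+YA^\top+BB^\top/p-pYC^\top CY
\]
from $Y(t_k)=c^2P_k/\rho$, and it is minimal among linear estimators \cite{KB}. Hence $Y(t_{k+1})\preceq c^2\Sigma\prec c^2P_{k+1}$. With \eqref{alpha}, the matrix $P=rY$ solves \eqref{ric}, starts at $c^2P_k$, and ends strictly below $c^2P_{k+1}$.

The Riccati flow is monotone and preserves semidefiniteness. So the iterates of $c^2P_0$ under its period map decrease to a fixed point. This gives a periodic solution $P\succeq0$ with $P(t_k)\prec c^2P_k$. It solves \eqref{lyap} for the error pair $(A+LC,\,B+LD)$. This pair is controllable: $(B+LD)^\top\psi=0$ forces $B^\top\psi=0$ and $L^\top\psi=0$, so an adjoint solution annihilating its input matrix would also be one for $(A,B)$. Over sufficiently many periods, therefore, $P(t)=MP(t)M^\top+W_0$, where $W_0\succ0$ and $M$ is the transition matrix of $A+LC+\frac\alpha2I$. Thus $P\succ0$ and $M$ is Schur stable.

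(II) Let $A=0$, $T=2$, $N=1$, $w\in\R^{n+1}$ and $D=[\,0\ \ 1\,]$. On $[0,1)$ take $B=[\,I\ \ 0\,]$ and $C=0$. On $[1,2)$ take $B=0$ and $C(t)=\theta(t-1)^\top$, with $\theta$ as in the proof of Theorem~\ref{sharp}.

For a periodic solution $P\succ0$ of \eqref{ric}, the function $s=\tr P^{-1}$ satisfies $\dot s\le\alpha(1-s)$. Periodicity gives $s(0)\le1$. Hence $P(0)\preceq c^2R^2I$, for a number $R>0$, requires
\begin{equation}\label{need}
c\ge\sqrt n/R.
\end{equation}

The state is constant on $[1,2]$. The states compatible with the measurements there form a set of diameter at most $2/\nu$, where $\nu=\min_{\|\psi\|=1}\max_t|\theta(t)^\top\psi|$ tends to one as the cells shrink. By Jung's theorem \cite{Jung}, a subset of $\R^n$ of diameter $\ell$ lies in a ball of radius $\ell\sqrt{n/(2n+2)}$. The estimator that returns the center of this ball achieves $P_0=R^2I$ with $R=\nu^{-1}\sqrt{2n/(n+1)}$. The right side of \eqref{need} then tends to $\sqrt{(n+1)/2}$.

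Finally, put $\Gamma=\int_0^1\theta\theta^\top$, which tends to $I/n$. The linear estimate $\Gamma^{-1}\int_0^1\theta(t)y(t+1)\,dt$ has error at most $R=\|\Gamma^{-1}\|\mu$, and $R\to n\mu_n$. The right side of \eqref{need} tends to $1/(\sqrt n\,\mu_n)$, which approaches $\sqrt{\pi/2}$ as $n\to\infty$.
\end{proof}

\end{document}
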